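# Wagering Mechanisms with Constant-Factor Efficiency

Claude

*Autonomous unpublished manuscript*

## Abstract

A wagering mechanism elicits predictions by redistributing money that the agents themselves put up. No such mechanism is individually rational, incentive compatible, weakly budget balanced and Pareto optimal in expected payoffs. Known randomized mechanisms put whole wagers at risk, but their expected payoffs can miss efficiency by a factor linear in the number of agents. We show that the loss can be bounded by an absolute constant.

For risk-neutral agents with immutable beliefs and exogenous wagers, we give a deterministic mechanism that is individually rational, weakly incentive compatible, weakly budget balanced, and sybilproof against splitting a wager among accounts with the same report. For any numbers of agents and outcomes and any wagers, there are common fair odds such that each agent's expected payoff, wager included, is at least $1/48$ of what he would expect from his best bet at those odds. Hence no coalition can multiply all its members' expected payoffs by more than 48 by betting among themselves, and Nash welfare is within a factor 48 of optimal. A randomized variant is strictly incentive compatible and exactly budget balanced with factor 51, but we do not obtain sybilproofness for it.

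## 1 Introduction

In a wagering mechanism, each agent reports a probability distribution for an uncertain event and deposits a wager. Once the outcome is known, the deposits are paid back out according to the reports. The principal obtains forecasts at no cost, and the agents take part because each expects to profit from disagreeing with the others. The standard example is the weighted score wagering mechanism (WSWM) of Lambert et al. (2008, 2015).

WSWM leaves much of this profit unrealized. Freeman, Pennock and Vaughan (2017) proved that some loss is unavoidable: an individually rational, incentive compatible and weakly budget balanced mechanism must sometimes leave a profitable side bet. Chen, Liu and Wang (2018) responded with randomized mechanisms under which an agent may lose his entire wager, so that he has nothing left to pledge to a side bet.

This randomization does not raise what agents expect to earn. Suppose that $N$ agents each wager one dollar and each is certain of a different outcome. By agreeing that whoever is right takes the pot, each expects $N$ dollars. Under WSWM and its randomized versions, each expects at most two. We therefore ask how much of the value of betting a truthful, self-financed mechanism must give up.

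We show that it need only give up a constant factor. Call a mechanism *$\gamma$-efficient* if there are always fair odds, common to all agents, at which no agent could expect more than $\gamma$ times his payoff in the mechanism by betting his wager as he likes. This bounds the gain of every coalition from leaving to bet on its own, however little money the coalition holds. Our *pool wagering mechanism* (PWM) is individually rational, weakly incentive compatible, weakly budget balanced, sybilproof, anonymous, neutral and 48-efficient (Theorem 1). To our knowledge, no published mechanism with the first three properties has a bounded factor.

PWM auctions shares in a common prize and sets the size of the prize in the same optimization. It charges each agent his externality by scaling down his payoff. The difficulty is that the prize is a public good, since one dollar backs a share in every outcome, and externality charges generally fail to finance a public good. Our main technical result is that a suitable nonlinear menu of bets always finances the prize.

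We then use randomization in two ways (Theorem 2). One variant has all eight properties listed by Chen, Liu and Wang, with weak budget balance, and is 49-efficient. The other is exactly budget balanced and 51-efficient, and retains all the remaining properties except sybilproofness. Finally, the mechanism must be free to choose the odds: against the parimutuel odds, no constant is possible for arbitrary wagers (Theorem 3).

Our guarantees concern payoffs including the returned wager, rather than net gains. They improve on the trivial bound only when the numbers of agents and outcomes both exceed the constant, as with forecasts over rankings or combinations of events. We have not optimized the constants.

Section 2 reviews related work and Section 3 gives the model. Section 4 defines efficiency. Section 5 presents and analyzes PWM. Section 6 contains the extensions and the lower bound, and Section 7 concludes.

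## 2 Related works

Chen et al. (2014) modified WSWM to obtain no-arbitrage wagering mechanisms (NAWM). Freeman, Pennock and Vaughan (2017) designed the double clinching auction, which increases trade for binary events. The parimutuel consensus mechanism (PCM) of Eisenberg and Gale (1959) is fully efficient but manipulable (Freeman and Pennock, 2018). The lottery and surrogate mechanisms of Chen, Liu and Wang (2018), LWS and RP-SWME, are our starting point, and we use their definitions of the desirable properties.

Wagering is equivalent to dividing goods among agents with additive valuations (Freeman, Pennock and Vaughan, 2019). The closest result to ours is the partial allocation mechanism (PA) of Cole, Gkatzelis and Goel (2013). It is truthful and gives every agent at least $1/e$ of his PCM payoff. We take from PA the idea of applying Clarke's (1971) pivot rule to logarithms of utilities. However, PA is not individually rational: when agents with equal wagers all agree, it confiscates at least half of every wager.

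Abebe et al. (2020) combine PA with an outside option in matching markets, with a factor that grows with the number of agents. Recent truthful and proportional mechanisms target ex-post shares rather than efficiency (Babaioff, Feige and Manaker Morag, 2026; Ma, Tao and Wang, 2026). For exchange economies, Barberà and Jackson (1995) showed the inefficiency of a broad class of strategyproof rules, and Kovalenkov (2002) obtained approximate efficiency in large economies. Our guarantee needs no large-market assumption.

Our efficiency notion is a weighted form of approximate proportional fairness. The connection of proportional fairness to the core and to Nash welfare is standard (Fain, Goel and Munagala, 2016; Ebadian et al., 2022). Giving a surplus to a randomly excluded agent, as we do in Section 6, is an idea of Faltings (2004).

## 3 Preliminaries

There are agents $\mathcal N=\{1,\dots,N\}$ and outcomes $\mathcal X=\{0,\dots,M-1\}$, with $N,M\ge2$. Agent $i$ is risk neutral and has an immutable private belief $p_i=(p_i^j)_{j\in\mathcal X}\in\Delta^{M-1}$. He reports $\hat p_i\in\Delta^{M-1}$ and deposits an exogenous wager $w_i>0$. Accounts with zero wager are ignored and paid nothing. We write $W_S=\sum_{i\in S}w_i$ and $W=W_{\mathcal N}$.

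An agent's *payoff* is the money he receives after the outcome is known. It must be nonnegative. Let $z_i^j$ be agent $i$'s payoff under outcome $j$, averaged over the randomness of the mechanism, and let $U_i=p_i\cdot z_i$. Inequalities between vectors are coordinatewise, and $\mathbf 1$ is the all-ones vector.

### 3.1 Desirable properties

**(a) Individual rationality (IR).** A truthful agent has $U_i\ge w_i$, whatever the others report.

**(b) Incentive compatibility.** Whatever the others report, the truthful report maximizes $U_i$ (weak, WIC), or is its unique maximizer (strict, SIC).

**(c) Ex-post budget balance.** In every realization, the payoffs sum to at most $W$ (weak, WEBB), or to exactly $W$ (EBB).

**(d) Sybilproofness.** Splitting a wager among accounts that all make the agent's original report does not raise his total $z_i^j$ under any outcome $j$.

**(e) Anonymity** and **(f) neutrality.** Relabeling agents or outcomes only relabels the distribution of payoffs.

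**(g) No arbitrage.** At every profile, each agent loses money with positive probability under some outcome.

**(h) Worst-case Pareto optimality.** Of any two agents with different reports, at least one loses his whole wager with positive probability under some outcome.

Property (d) is the version of Chen, Liu and Wang. Lambert et al. require more, namely that splitting leave payoffs unchanged.

### 3.2 Weighted score and lottery mechanisms

Let $S_j(p)\in[0,1]$ be one minus half the squared Euclidean distance from $p$ to the point mass on $j$. This is a strictly proper scoring rule. Under outcome $j$, WSWM pays
$$z_i^j=w_i\Big(1+S_j(\hat p_i)-\sum_k\frac{w_k}{W}S_j(\hat p_k)\Big)\in\big[w_i^2/W,\;2w_i\big].$$
It satisfies (a)–(f) with SIC and EBB (Lambert et al., 2008).

LWS gives the whole pot to agent $i$ with probability $z_i^j/W$, and so inherits these properties. All winning probabilities are positive, so every agent loses his whole wager with positive probability. This gives (g) and (h).

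## 4 Efficiency in expectation

A probability vector $\rho$ defines fair odds: a dollar bet on outcome $j$ returns $1/\rho_j$ if $j$ occurs. At these odds, the best expected payoff agent $i$ can buy is $\max_j w_ip_i^j/\rho_j$.

**Definition 1.** A mechanism is **$\gamma$-efficient** if, for all wagers and all truthful reports, there is $\rho\in\Delta^{M-1}$ such that
$$\gamma\,\rho_j\,U_i\ \ge\ w_i\,p_i^j\qquad\text{for all }i\in\mathcal N,\ j\in\mathcal X.$$

**Lemma 1.** *Suppose that agents report truthfully to a $\gamma$-efficient mechanism. Let $S$ be a nonempty coalition, and let $b_i\in\mathbb R_+^M$, $i\in S$, satisfy $\sum_{i\in S}b_i\le W_S\mathbf 1$. Then*
$$\sum_{i\in S}\frac{w_i}{W_S}\cdot\frac{p_i\cdot b_i}{U_i}\le\gamma. \tag{1}$$
*In particular, no bet within $S$ gives every member more than $\gamma U_i$, and the Nash welfare $\prod_iU_i^{w_i/W}$ is at least $1/\gamma$ of its maximum over all divisions of the pot.*

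*Proof.* Definition 1 gives $U_i>0$ and $w_i\,p_i\cdot b_i/U_i\le\gamma\,\rho\cdot b_i$. Summing over $S$ proves (1). The last claim follows from the weighted AM–GM inequality with $S=\mathcal N$. ∎

**Efficiency of existing mechanisms.** PCM is 1-efficient at its equilibrium odds. By (1), 1-efficiency implies Pareto optimality of expected payoffs. Averaging a randomized mechanism gives a deterministic one, so the impossibility of Freeman, Pennock and Vaughan (2017) excludes $\gamma=1$ under IR, WIC and WEBB, even with randomization.

At the other extreme, every IR mechanism is $\min(N,M)$-efficient: take $\rho$ to be the average belief or the uniform distribution. This includes the mechanism that simply returns the wagers.

WSWM, NAWM, LWS and RP-SWME improve on this by at most a factor two, because they all have $U_i\le2w_i$. Indeed, if $\min(N,M)$ agents are certain of distinct outcomes, each of these outcomes needs $\rho_j\ge1/(2\gamma)$.

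**Table 1.** Efficiency of wagering mechanisms.

| Mechanism | IR | Budget balance | Incentive compatibility | Factor $\gamma$ |
|---|---|---|---|---|
| WSWM, LWS, RP-SWME | Yes | Exact | Strict | $\ge\min(N,M)/2$ |
| NAWM | Yes | Weak | Strict | $\ge\min(N,M)/2$ |
| PCM | Yes | Exact | No | $1$ |
| PA | No | Weak | Weak | $\le e$ |
| PWM (this paper) | Yes | Weak | Weak | $\le48$ |
| L-PWM (this paper) | Yes | Weak | Strict | $\le49$ |
| B-PWM (this paper) | Yes | Exact | Strict | $\le51$ |

## 5 The pool wagering mechanism

We first define PWM, then show that it raises enough money, and finally prove its properties. Everything in this section also applies to a single agent.

### 5.1 Description

**Step 1. The menu of bets.** For $y,v\ge0$, let
$$\psi(y)=\frac{y(y+2)}{3y+2},\qquad g(v)=\begin{cases}v,&v\le1,\\ 1+\ln v,&v\ge1.\end{cases}$$
We apply $\psi$ to vectors coordinatewise. Per unit of wager, a bet consists of a *stake* $s\in[0,1]$ and *shares* $y\in\mathbb R_+^M$. Its payoff vector is
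$$B(s,y)=e^{s}\big((1-s)\mathbf 1+\psi(y)\big)\ge0.$$
If $v=p\cdot\psi(y)$, then $p\cdot B(s,y)=e^s(1-s+v)$ has derivative $e^s(v-s)$ in $s$. Hence
$$\max_{s\in[0,1]}p\cdot B(s,y)=\exp g\big(p\cdot\psi(y)\big),\quad\text{attained at }s=\min(1,v). \tag{2}$$

The factor $e^s$ induces an agent to give up cash even when nobody competes for his shares. The function $\psi$ offsets the cost of this reward, by lowering the marginal payout of a share from $1$ toward $1/3$ as holdings grow.

**Lemma 2.** *For every $y\ge0$:*

1. *$\psi$ is concave, $\psi(0)=0$, and $1/3\le\psi'(y)\le1$.*
2. *$\psi'(y)\ge1-2\psi(y)$.*
3. *$\psi'(\theta y)\le\theta^{-0.35}\psi'(y)$ for $0<\theta\le1$.*
4. *$e^t\big(1-s+\psi(y)\big)\le1+y-(s-t)-st/4$ for $0\le t\le s\le1$.*

*Proof.* Put $\xi=3y+2$. Then $\psi'(y)=\frac13+\frac8{3\xi^2}$ and $\psi''(y)=-16/\xi^3$, which gives part 1. Part 2 follows from
$$1-\psi'(y)=\frac{2y(3y+4)}{\xi^2}\le\frac{2y(y+2)}{\xi}.$$

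For part 3, it suffices that $y^{0.35}\psi'(y)$ be nondecreasing, that is,
$$-\frac{y\psi''(y)}{\psi'(y)}=\frac{16(\xi-2)}{\xi^3+8\xi}\le\frac7{20}.$$
This is equivalent to $7\xi^3+320+320\ge264\,\xi$, which holds by AM–GM because $7\cdot320^2\ge88^3$.

For part 4, let $a=e^t-1$, so that $t\le a<16/9$. We have
$$\xi\Big(y+\frac{a^2}4-(1+a)\psi(y)\Big)=(2-a)y^2-a\Big(2-\frac{3a}4\Big)y+\frac{a^2}2.$$
This quadratic has positive leading coefficient and discriminant $a^3(9a/16-1)\le0$. Thus $e^t\psi(y)\le y+a^2/4$, and it remains to show
$$a(1-s)+a^2/4-t+st/4\le0.$$
The left side is nonincreasing in $s$. At $s=t$ it equals
$$\phi(t)=e^t(1-t)-1+\frac{(e^t-1)^2+t^2}4=\sum_{n\ge3}\Big(2^{n-2}-n+\frac12\Big)\frac{t^n}{n!}.$$
The coefficients with $n\ge4$ are positive, so $\phi(t)/t^3$ is increasing. Since $\phi(1)=\big((e-1)^2-3\big)/4<0$, we get $\phi\le0$ on $[0,1]$. ∎

**Step 2. Allocating shares.** If agent $i$ holds $Y\in\mathbb R_+^M$ shares in total, define
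$$u_i(Y)=w_i\,g\big(\hat p_i\cdot\psi(Y/w_i)\big).$$
This function is concave. With $v=\hat p_i\cdot\psi(Y/w_i)$, its partial derivatives are
$$\partial_ju_i(Y)=\frac{\hat p_i^j\,\psi'(Y^j/w_i)}{\max(1,v)}. \tag{3}$$
In particular, $\nabla u_i(Y)\le\hat p_i$, and $\nabla u_i(Y)$ is nonincreasing in every coordinate of $Y$.

The mechanism solves
$$H=\max_{Y_1,\dots,Y_N\ge0}\ \sum_iu_i(Y_i)-16\,\Big\|\sum_iY_i\Big\|_\infty. \tag{4}$$
The objective is continuous and concave, and the $u_i$ grow only logarithmically. The maximizers therefore form a nonempty compact convex set. We select the unique maximizer that minimizes $\sum_i\|Y_i\|_2^2/w_i$. From now on $(Y_i)$ denotes this solution, and $Q=\|\sum_iY_i\|_\infty$ is the *prize*.

**Step 3. Charging externalities.** Let $H_{-i}$ be the value of (4) without agent $i$. His externality is
$$h_i=H_{-i}-\big(H-u_i(Y_i)\big).$$
He receives the best bet for his shares, scaled by $e^{-h_i/w_i}$.

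> **Mechanism 1: Pool Wagering Mechanism (PWM)**
> 1. Solve (4) for the reports and wagers, and compute each $h_i$.
> 2. Set $y_i=Y_i/w_i$, $v_i=\hat p_i\cdot\psi(y_i)$ and $s_i=\min(1,v_i)$.
> 3. Pay agent $i$ according to the vector $z_i=w_i\,e^{-h_i/w_i}B(s_i,y_i)$.

### 5.2 Financing the prize

We begin with the shadow prices of (4).

**Lemma 3.** *There is $\mu\in\mathbb R_+^M$ with $\sum_j\mu_j=16$ such that, with $c_i=\mu\cdot Y_i$:*

1. *Each $Y_i$ maximizes $u_i(Y)-\mu\cdot Y$ over $Y\ge0$, and $\sum_ic_i=16Q$.*
2. *If $\hat p_i^j>0$ for some $i$, then $\mu_j>0$ and $\sum_kY_k^j=Q$.*
3. *$c_i=\nabla u_i(Y_i)\cdot Y_i\le\min(Q,\,w_is_i)$.*
4. *$0\le h_i\le c_i$.*

*Proof.* Write (4) as the maximization of $\sum_iu_i(Y_i)-16Q$ over $Y_i\ge0$ and $Q\in\mathbb R$, subject to $\sum_iY_i\le Q\mathbf 1$. Slater's condition holds, so there is a Lagrange multiplier $\mu\ge0$. Optimality in $Q$ gives $\sum_j\mu_j=16$. Optimality in the $Y_i$ and complementary slackness give part 1.

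Consequently $\nabla u_i(Y_i)\le\mu$, with equality in the coordinates where $Y_i$ is positive. Part 2 follows from (3) and complementary slackness. The equality in part 3 follows too. Its two bounds come from $\hat p_i\cdot Y_i\le Q$ and from $y\psi'(y)\le\psi(y)$.

Deleting $Y_i$ does not increase the norm in (4), so $h_i\ge0$. Finally, $16\|Y\|_\infty\ge\mu\cdot Y$ for every $Y\ge0$, so part 1 gives
$$H_{-i}\le\sum_{k\ne i}\big(u_k(Y_k)-c_k\big)=H-u_i(Y_i)+c_i.\qquad∎$$

Define agent $i$'s *rent* as $r_i=c_i-h_i\ge0$. The next lemma is the main step of the paper.

**Lemma 4.** *For all reports and wagers, $\sum_i\big(h_i+s_ir_i/4\big)\ge Q$.*

The idea is that an agent with a small stake values one extra share in every outcome at almost one dollar, whatever his belief. Handing each departing agent's shares to such agents should therefore produce externalities that total about $Q$. The obstacle is that an agent cannot receive his own shares. We recover this missing term by also shrinking the prize when he leaves. Making both adjustments proportional to the rents allows the errors to be absorbed.

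*Proof.* We may assume $\sum_ih_i<Q$. Then $Q>0$ and $R=\sum_ir_i>15Q$. Put $\beta_i=r_i/R$. By Lemma 3,
$$\sum_i\beta_i=1,\qquad\beta_i\le\frac1{15},\qquad\beta_iQ\le\frac{r_i}{15}\le\frac{w_is_i}{15}. \tag{5}$$
Let $\mathcal D=\{k:s_k=1\}$ and $D=\sum_{k\in\mathcal D}r_k$. Then $\sum_{k\in\mathcal D}c_k\le Q+D$. Also put
$$q_k=\nabla u_k(Y_k+\beta_kQ\mathbf 1).$$

**An allocation without agent $i$.** Fix $i$ and let $\tau=2\beta_i\le2/15$. For $k\ne i$, set
$$Y_k'=(1-\tau)Y_k+\frac{1-\tau}{1-\beta_i}\,\beta_kY_i.$$
These vectors sum to $(1-\tau)\sum_{k\in\mathcal N}Y_k$. Using them in the program for $H_{-i}$ gives
$$h_i\ge16\tau Q+\sum_{k\ne i}\big(u_k(Y_k')-u_k(Y_k)\big). \tag{6}$$
We bound the sum in two stages, passing through $(1-\tau)Y_k$.

**The loss from shrinking.** For $\theta\in[1-\tau,1]$, put $\eta=(1-\theta)/\theta\le2/13$. Then $\theta^{-0.35}=(1+\eta)^{0.35}\le1+0.35\eta$.

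If $k\notin\mathcal D$, the denominator in (3) equals 1 at both $\theta Y_k$ and $Y_k$. Lemmas 2(3) and 3(3) then give
$$\frac{d}{d\theta}u_k(\theta Y_k)\le c_k(1+0.35\eta).$$
If $k\in\mathcal D$, concavity of $\psi$ shows that the denominator at $\theta Y_k$ is at least $\theta$ times its value at $Y_k$. Hence
$$\frac{d}{d\theta}u_k(\theta Y_k)\le c_k(1+\eta)(1+0.35\eta)\le c_k(1+0.35\eta+1.06\eta).$$
We have $\int_{1-\tau}^1\eta\,d\theta\le\tau^2/(2(1-\tau))$. Integrating and summing yields
$$\sum_{k\ne i}\big(u_k(Y_k)-u_k((1-\tau)Y_k)\big)\le\tau(16Q-c_i)+K_i, \tag{7}$$
where
$$K_i=\frac{2\beta_i^2}{1-2\beta_i}\big(0.35\cdot16Q+1.06(Q+D)\big)=\frac{2\beta_i^2}{1-2\beta_i}(6.66Q+1.06D).$$
By (5), $2(1-\beta_i)/(1-2\beta_i)\le28/13$. Therefore
$$(1-\beta_i)K_i\le\beta_i^2(15Q+2.3D)\le\beta_ir_i+2.3\beta_i^2D. \tag{8}$$

**The gain from agent $i$'s shares.** Since $Y_k'\le Y_k+\beta_kQ\mathbf 1$, we have $\nabla u_k(Y_k')\ge q_k$. By concavity,
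$$\sum_{k\ne i}\big(u_k(Y_k')-u_k((1-\tau)Y_k)\big)\ge\frac{1-2\beta_i}{1-\beta_i}F_i,\qquad F_i=\sum_{k\ne i}\beta_k\,q_k\cdot Y_i. \tag{9}$$

**Combining the bounds.** From (6), (7) and (9),
$$h_i\ge2\beta_ic_i+\frac{1-2\beta_i}{1-\beta_i}F_i-K_i.$$
Multiply by $1-\beta_i$ and subtract the identity $\beta_ih_i=\beta_ic_i-\beta_ir_i$. This gives
$$(1-2\beta_i)h_i\ge(1-2\beta_i)(\beta_ic_i+F_i)+\beta_ir_i-(1-\beta_i)K_i.$$
Now use (8), the bound $\beta_i/(1-2\beta_i)\le1/13$, and $c_i=\nabla u_i(Y_i)\cdot Y_i\ge q_i\cdot Y_i$. We obtain
$$h_i\ge\sum_{k\in\mathcal N}\beta_k\,q_k\cdot Y_i-0.18\,\beta_iD.$$
The sum now includes $k=i$. By Lemma 3(2), $\sum_iY_i^j=Q$ whenever $q_k^j>0$. Summing over $i$ therefore gives
$$\sum_ih_i\ge Q\sum_k\beta_k\,(q_k\cdot\mathbf 1)-0.18D. \tag{10}$$

**The value of a share in every outcome.** Let $k\notin\mathcal D$, so that $v_k=s_k$, and put
$$\tilde v=\hat p_k\cdot\psi\big(y_k+(\beta_kQ/w_k)\mathbf 1\big).$$
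By (5) and $\psi'\le1$, we have $\tilde v\le\frac{16}{15}s_k$. If $\tilde v\le1$, then (3) and Lemma 2(2) give $q_k\cdot\mathbf 1\ge1-2\tilde v$. If $\tilde v>1$, the same inequality is trivial. In both cases $q_k\cdot\mathbf 1\ge1-3s_k$.

For $k\in\mathcal D$ we use only $q_k\cdot\mathbf 1\ge0$. Substituting into (10) and using $\beta_kQ\le r_k/15$,
$$\sum_ih_i\ge Q-\frac15\sum_{k\notin\mathcal D}s_kr_k-\Big(\frac1{15}+0.18\Big)D\ge Q-\frac14\sum_ks_kr_k.\qquad∎$$

### 5.3 Properties of PWM

**Theorem 1.** *For any numbers of agents and outcomes and any wagers, PWM is IR, WIC, WEBB, sybilproof in the sense of (d), anonymous, neutral and 48-efficient.*

*Proof.*

**(a) Individual rationality and (b) incentive compatibility.** Fix the other agents' reports. Let $u_i^*$ and $H^*$ denote $u_i$ and $H$ when agent $i$ reports $p_i$. Suppose that some report of his leads to the solution $(Y_k)$ with prize $Q$. By (2) and the definition of $h_i$,
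$$U_i\le w_i\exp\frac{u_i^*(Y_i)+\sum_{k\ne i}u_k(Y_k)-16Q-H_{-i}}{w_i}\le w_i\exp\frac{H^*-H_{-i}}{w_i}.$$
Both inequalities are equalities for the truthful report, and $H_{-i}$ does not depend on his report. This proves WIC. Since $Y_i=0$ is allowed in (4), we have $H^*\ge H_{-i}$, which proves IR.

**(c) Weak budget balance.** Let $t_i=s_i-h_i/w_i$. By Lemma 3, $0\le t_i\le s_i$ and $w_it_i\ge r_i$. For every outcome $j$, Lemma 2(4) gives
$$z_i^j=w_ie^{t_i}\big(1-s_i+\psi(y_i^j)\big)\le w_i+Y_i^j-h_i-\frac{s_ir_i}4.$$
Summing over $i$ and applying Lemma 4, we get $\sum_iz_i^j\le W+Q-Q=W$.

**(d) Sybilproofness.** Suppose that agent $i$ splits into accounts $l$ with report $\hat p_i$ and wagers $w_l>0$ summing to $w_i$. For any holdings $Z_l\ge0$, Jensen's inequality gives
$$\sum_lu_l(Z_l)\le u_i\Big(\sum_lZ_l\Big),\qquad\sum_l\frac{\|Z_l\|_2^2}{w_l}\ge\frac{\|\sum_lZ_l\|_2^2}{w_i}.$$
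Both are equalities when all $Z_l/w_l$ coincide. Hence the split leaves $H$ unchanged, and the selected solution is the original one with $Y_i$ divided in proportion to the $w_l$. Every account thus has the same $y_i$, $v_i$ and $s_i$ as the unsplit agent.

Per unit of wager, account $l$ receives
$$\exp\Big(\frac{H-H_{-l}}{w_l}-g(v_i)\Big)B(s_i,y_i).$$
The unsplit agent receives the same expression with $i$ in place of $l$. As $B\ge0$, it suffices to show that $(H-H_{-l})/w_l\le(H-H_{-i})/w_i$.

Let $\theta=w_l/w_i$, and let $(Y_k^\circ)_{k\ne i}$ attain $H_{-i}$. In the program without $l$, give each agent $k\ne i$ the shares $(1-\theta)Y_k+\theta Y_k^\circ$, and give each remaining account $l'$ the shares $w_{l'}y_i$. The remaining accounts hold $(1-\theta)Y_i$ in total and contribute $(1-\theta)u_i(Y_i)$. By concavity of the $u_k$ and convexity of the norm,
$$H_{-l}\ge(1-\theta)H+\theta H_{-i}.$$
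This is the required inequality.

**(e) Anonymity and (f) neutrality.** Program (4), its tie-breaking rule and the payoff formula all commute with relabeling agents and outcomes.

**Efficiency.** Let all reports be truthful and put $\rho=\mu/16$. Fix $i$ and $j$ with $p_i^j>0$, so that $\mu_j>0$. Let $Y$ consist of $w_i/\mu_j$ shares in outcome $j$ and no others. By (2) and Lemma 3,
$$\ln\frac{U_i}{w_i}=\frac{u_i(Y_i)-h_i}{w_i}\ge\frac{u_i(Y_i)-c_i}{w_i}\ge\frac{u_i(Y)-\mu\cdot Y}{w_i}=g\big(p_i^j\psi(1/\mu_j)\big)-1.$$
Since $g(v)\ge1+\ln v$ and $\psi(y)\ge y/3$, we conclude that
$$U_i\ge\frac{w_ip_i^j}{3\mu_j}=\frac{w_ip_i^j}{48\rho_j}.\qquad∎$$

## 6 Extensions of PWM

### 6.1 Strict incentives and exact budget balance

PWM may leave money with the principal, and its incentives are only weak. Randomization addresses both points.

> **Mechanism 2: Lottery PWM (L-PWM)**
>
> With probability $1/49$, run LWS. Otherwise run PWM.

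> **Mechanism 3: Balanced PWM (B-PWM)**
> 1. With probability $1/51$, run LWS and stop.
> 2. Otherwise, choose an agent $k$ uniformly at random and run PWM on the other agents.
> 3. Pay agent $k$ his own wager and all the money that PWM leaves over.

**Theorem 2.** *L-PWM satisfies (a)–(h), with SIC and WEBB, and is 49-efficient. B-PWM satisfies (a)–(c) and (e)–(h), with SIC and EBB, and is 51-efficient.*

*Proof.* Properties (a)–(f) are preserved by mixing with fixed probabilities. Any positive probability of LWS supplies SIC, (g) and (h). Payoffs are nonnegative, so running a $\gamma$-efficient mechanism with probability $\gamma/(\gamma+1)$ gives a $(\gamma+1)$-efficient one. With Theorem 1, this proves the claims about L-PWM.

It remains to analyze steps 2 and 3 of B-PWM. They are EBB, anonymous and neutral. The chosen agent's report is not used, and he receives at least his wager because PWM is WEBB. Thus these steps are also IR and WIC.

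We show that they are 50-efficient. For $N\le50$ this follows from IR. For $N\ge51$, let $\rho^{(k)}$ be the odds of PWM without agent $k$, and let $\bar\rho$ be the average of these $N$ vectors. If $p_i^j>0$, the Cauchy–Schwarz inequality gives
$$U_i\ge\frac1N\sum_{k\ne i}\frac{w_ip_i^j}{48\rho_j^{(k)}}\ge\Big(\frac{N-1}N\Big)^2\frac{w_ip_i^j}{48\bar\rho_j}\ge\frac{w_ip_i^j}{50\bar\rho_j}.\qquad∎$$

### 6.2 Fair division with entitlements

**Corollary 1.** *Consider divisible goods and agents with nonzero, nonnegative additive valuations and public entitlements $w_i>0$ summing to one. There is a deterministic strategyproof mechanism that allocates all goods, gives each agent at least a $w_i$ fraction of his value for all goods, and attains at least $1/50$ of the maximum weighted Nash welfare.*

*Proof.* Normalize each valuation to sum to one and treat goods as outcomes. Give agent $i$ the fraction $z_i^j$ of good $j$, where $z_i$ is his expected payoff vector in steps 2 and 3 of B-PWM. The claims follow from the proof of Theorem 2 and Lemma 1. ∎

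### 6.3 The odds cannot be fixed to the parimutuel odds

Definition 1 lets the mechanism choose $\rho$. Requiring $\rho$ to be the PCM odds would amount to giving every agent a constant fraction of his PCM payoff, as PA does. With individual rationality and arbitrary wagers, this is impossible. The proof uses the envelope argument of Myerson (1981).

**Theorem 3.** *Consider a binary event and two agents with wagers $\delta\in(0,1)$ and $1$. Suppose that an IR, WIC and WEBB mechanism, possibly randomized, gives each agent at least a fraction $\kappa\in(0,1]$ of his expected PCM payoff at every profile of beliefs. Then $\kappa\le2/\ln(1/\delta)$.*

*Proof.* If $\kappa\le\delta$, the claim follows from $\delta\ln(1/\delta)\le1$. Assume $\kappa>\delta$.

Let the agent with wager $\delta$ be certain of outcome 1, and let the other agent assign it probability $b$. For $b\in[\delta,1)$, the PCM odds have $\rho_1=b$, so PCM pays the first agent $\delta/b$ under outcome 1.

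Let $n_j(b)$ be the second agent's expected payoff under outcome $j$, minus his wager, and let $V(b)=b\,n_1(b)+(1-b)\,n_0(b)$. By IR and WEBB, $0\le V(b)\le\delta$. By WIC, $V$ is a maximum of affine functions with bounded slopes, and $n_1(b)-n_0(b)$ is a subgradient at $b$.

For $\delta\le b<\kappa$, the guarantee to the first agent and WEBB give $n_1(b)\le\delta-\kappa\delta/b\le0$. IR then gives $n_0(b)\ge0$. Hence
$$\delta\ge V(\delta)-V(\kappa)\ge\int_\delta^\kappa\Big(\frac{\kappa\delta}b-\delta\Big)db\ge\kappa\delta\Big(\ln\frac\kappa\delta-1\Big).$$
It follows that $\kappa\ln(1/\delta)\le1+\kappa+\kappa\ln(1/\kappa)\le2$. ∎

## 7 Conclusion

Individual rationality, incentive compatibility and budget balance exclude exact efficiency in wagering. We have shown that they cost only a constant factor in expected payoffs, for any wagers and any numbers of agents and outcomes, and for all coalitions at once. The factor remains constant if we add either sybilproofness or exact budget balance.

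We do not know whether both can be added together. It is also open whether a constant is possible when sybils may make different reports or when wagers are strategic, and what the best constant is.

## References

Abebe, R., Cole, R., Gkatzelis, V., and Hartline, J. D. (2020). A truthful cardinal mechanism for one-sided matching. *SODA*.

Babaioff, M., Feige, U., and Manaker Morag, N. (2026). Truthful-in-expectation mechanisms for MMS approximation. arXiv:2604.27211.

Barberà, S., and Jackson, M. O. (1995). Strategy-proof exchange. *Econometrica* 63(1), 51–87.

Chen, Y., Devanur, N. R., Pennock, D. M., and Vaughan, J. W. (2014). Removing arbitrage from wagering mechanisms. *EC*.

Chen, Y., Liu, Y., and Wang, J. (2018). Randomized wagering mechanisms. arXiv:1809.04136.

Clarke, E. H. (1971). Multipart pricing of public goods. *Public Choice* 11.

Cole, R., Gkatzelis, V., and Goel, G. (2013). Mechanism design for fair division. *EC*. arXiv:1212.1522.

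Ebadian, S., Kahng, A., Peters, D., and Shah, N. (2022). Optimized distortion and proportional fairness in voting. *EC*.

Eisenberg, E., and Gale, D. (1959). Consensus of subjective probabilities: The pari-mutuel method. *Annals of Mathematical Statistics* 30(1).

Fain, B., Goel, A., and Munagala, K. (2016). The core of the participatory budgeting problem. *WINE*.

Faltings, B. (2004). A budget-balanced, incentive-compatible scheme for social choice. *Agent-Mediated Electronic Commerce VI*.

Freeman, R., and Pennock, D. M. (2018). An axiomatic view of the parimutuel consensus mechanism. *IJCAI*.

Freeman, R., Pennock, D. M., and Vaughan, J. W. (2017). The double clinching auction for wagering. *EC*.

Freeman, R., Pennock, D. M., and Vaughan, J. W. (2019). An equivalence between wagering and fair-division mechanisms. *AAAI*.

Kovalenkov, A. (2002). Simple strategy-proof approximately Walrasian mechanisms. *Journal of Economic Theory* 103, 475–487.

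Lambert, N. S., Langford, J., Wortman, J., Chen, Y., Reeves, D., Shoham, Y., and Pennock, D. M. (2008). Self-financed wagering mechanisms for forecasting. *EC*.

Lambert, N. S., Langford, J., Vaughan, J. W., Chen, Y., Reeves, D., Shoham, Y., and Pennock, D. M. (2015). An axiomatic characterization of wagering mechanisms. *Journal of Economic Theory* 156.

Ma, M., Tao, B., and Wang, F. (2026). Truthful-in-expectation mechanism with constant maximin-share guarantee. arXiv:2609.35670.

Myerson, R. B. (1981). Optimal auction design. *Mathematics of Operations Research* 6(1).
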